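# Pure Nash Equilibria without a Potential in the Contest Game with Single-Crossing Reviewers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contest game of Mavronicolas and Spirakis, each of $n$ reviewers picks one of $Q$ qualities. Under player-invariant and oblivious payments, she is paid an arbitrary function of her quality and of the number of reviewers picking it. Their main theorem gives a pure Nash equilibrium when utility is payment minus cost. We keep these payments and relax the form of the utility.

- An equilibrium exists whenever the qualities split into consecutive *tiers*, with preferences quasi-linear inside each tier and single-crossing between tiers. One tier gives the earlier existence theorem. With one quality per tier, no quasi-linearity remains, and improvement paths may cycle.
- If preferences are single-crossing across all qualities, a contiguous equilibrium can be computed in $O(n^2Q^2)$ steps, using preferences only through comparisons. This covers the original game with product costs. Without single crossing, deciding existence for increasing utilities of money is NP-complete.
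- For real-analytic utilities $\Psi(\text{skill},\text{payment})-\Lambda(\text{skill},\text{effort})$ with positive marginal utility and marginal cost, we give an exact characterization. Equilibria exist for all skills, efforts and payments if and only if the utilities are quasi-linear up to rescaling or single-crossing.

## 1 Introduction

An agency that crowdsources reviews announces how they will be paid, and each reviewer then decides how good a review to write. Birmpas, Kovalchuk, Lazos and Oliynykov [3] modelled this as a contest with finitely many efforts. Mavronicolas and Spirakis [12] extended the model to general payments and costs. By their Theorem 1, player-invariant and oblivious payments always admit a pure Nash equilibrium. These payments need not be monotone in the number of reviewers, so they may combine quorums, team bonuses and shared prizes.

The proof is a potential argument, and it needs all reviewers to value money on one scale. This fails, for example, for reviewers with logarithmic utility and different incomes. We study how far existence survives without a common scale.

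### 1.1 The Contest Game with General Utilities

Each player $i\in[n]$ chooses a quality $q_i\in[Q]$. Quality $q$ requires effort $f_q$, where $f_1<\dots<f_Q$, and its *load* $N(q)$ is the number of players choosing it. Payments are *player-invariant and oblivious* throughout: a player on $q$ receives $P_q(N(q))$, for arbitrary functions $P_q:[n]\to\mathbb R$. We do not impose the budget normalization of [12].

An *offer* is a pair $(q,p)$ of a quality and a payment. Player $i$ has a utility $u_i(q,p)$, strictly increasing in $p$, which induces preferences $\succeq_i$ and $\succ_i$. In [12], utility is *quasi-linear*:
$$u_i(q,p)=p-\Lambda(s_i,f_q),$$
where $s_i$ is the player's skill and $\Lambda$ is the skill-effort function.

A quality vector is a *pure Nash equilibrium* if no player gains by changing her quality alone. It is *contiguous* if $q_1\le\dots\le q_n$. A game has the *Finite Improvement Property* (FIP) if profitable unilateral changes cannot form a cycle.

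Call the game **tiered** if $[Q]$ splits into consecutive intervals $T_1<\dots<T_h$ with the following properties.

- **(T1)** For $q\in T_t$, we have $u_i(q,p)=g_{i,t}\big(p-c_i(q)\big)$. Each $g_{i,t}$ is an increasing bijection of $\mathbb R$, and the costs $c_i(q)$ are arbitrary.
- **(T2)** For all players $i<j$ and all offers $x,y$ with $y$ in a higher tier than $x$,
$$y\succeq_i x\ \Rightarrow\ y\succeq_j x,\qquad y\succ_i x\ \Rightarrow\ y\succ_j x. \tag{SC}$$

Condition (SC) is the usual *single-crossing* property [14]: if a step up is worthwhile for one player, it is worthwhile for all later players. With one tier, (T2) is vacuous, so every quasi-linear game is tiered. With one quality per tier, (T1) only asks that each $u_i(q,\cdot)$ be an increasing bijection.

### 1.2 Results

- Every tiered game has a pure Nash equilibrium (Theorem 1). This contains the existence statement of [12, Theorem 1], for every $\Lambda$. The potential does not extend, since tiered games can lack the FIP (Proposition 2). If (T2) is dropped, deciding existence is NP-complete (Theorem 3).
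- For single-crossing preferences, we compute a contiguous equilibrium in $O(n^2Q^2)$ steps (Theorem 4). The first open problem of [12] asks for the complexity of finding the equilibrium promised by its Theorem 1. Corollary 6 gives a polynomial bound whenever $\Lambda$ has monotone differences, including the product costs of [3]. We claim no such bound for arbitrary $\Lambda$.
- Among separable analytic utilities with positive marginal utility and cost, only rescaled quasi-linear ones and single-crossing ones guarantee existence (Theorem 7). Proposition 9 gives a converse for non-separable utilities under a nondegeneracy assumption.

### 1.3 Related Work and Comparison

Our games are singleton congestion games with player-specific payoffs. Three earlier lines of work on existence are closest.

The first uses Rosenthal's potential [16]. Besides [12], it includes the group formation games of Konishi, Le Breton and Weber [9] and congestion games with player-specific constants [11]. In these games, the load affects all players on a common scale. The second is Milchtaich's theorem [13], which allows arbitrary differences between players but requires payoffs to be nonincreasing in the load. The third, due to Greenberg and Weber [7] and Demange [5], obtains stable partitions when preferences are ordered along a line or a tree and larger groups are advantageous.

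We know of no earlier existence theorem for single-crossing players with arbitrary dependence on the load. Our proof borrows Rosenthal's sum within each tier. Its sweep along the players, with a reservation level for each, is in the spirit of [5, 7]. The new ingredient is an ordinal relation between equilibria for consecutive numbers of players, which survives a change of scale from one tier to the next.

On the algorithmic side, Ieong et al. [8] treat non-monotone singleton games with payoffs common to all players. Ma et al. [10] compute equilibria for fair cost sharing on a line. Both settings have exact potentials. The algorithms of [12] assume a concavity condition and enumerate contiguous vectors, which is polynomial only for constant $Q$; they also address non-oblivious payments, which we do not. Hardness results akin to Theorem 3 are known for group activity selection [4]. Recent work on mixed equilibria under proportional allocation [2] and on marginal-contribution payments [1] keeps utility quasi-linear.

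## 2 Existence and Inexistence of Pure Nash Equilibria

**Theorem 1.** *Every tiered contest game with player-invariant and oblivious payments has a pure Nash equilibrium.*

**Proof.** Let $E$ assign some players to the first $t$ tiers.

- The *entry offers* of $E$ are the offers $(q,P_q(N_E(q)+1))$ with $q$ in these tiers.
- An offer in a later tier *tempts* $E$ if some player of $E$ strictly prefers it to the offer she holds.

A *ladder* for the first $t$ tiers is a sequence $E_0,\dots,E_n$, where $E_m$ assigns players $1,\dots,m$ to these tiers, such that:

- **(L1)** Each $E_m$ is an equilibrium of the game restricted to these players and tiers.
- **(L2)** For $m\ge1$, player $m$ strictly prefers every offer that tempts $E_m$ to every entry offer of $E_{m-1}$.

We construct ladders by induction on $t$. For $t=h$, the assignment $E_n$ is the required equilibrium.

*Reservation levels.* For an offer $(q,p)$ in tier $t$, write $v_i(q,p)=p-c_i(q)$. Suppose $t>1$, and let $E_0,\dots,E_n$ be a ladder for the earlier tiers. Define $\theta_m$ by letting $g_{m,t}(\theta_m)$ be the utility of player $m$'s best entry offer of $E_{m-1}$. For every offer $w$ in tier $t$, conditions (T2) and (L2) give, respectively:

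- **(A)** If $v_m(w)\ge\theta_m$, then every player $i\ge m$ weakly prefers $w$ to every entry offer of $E_{m-1}$.
- **(B)** If $v_m(w)\le\theta_m$, then player $m$ strictly prefers every offer that tempts $E_m$ to $w$. In particular, $w$ does not tempt $E_m$.

*Construction.* An *$m$-plan* $\sigma$ consists of a *cut* $j\in\{0,\dots,m\}$ and an assignment of players $j+1,\dots,m$ to $T_t$. Its score is
$$\Phi(\sigma)=\sum_{i\le j}\theta_i+\sum_{q\in T_t}\sum_{k=1}^{N(q)}P_q(k)-\sum_{i=j+1}^m c_i(q_i).$$
For $t=1$ we allow only $j=0$. The cases below that involve earlier tiers are then vacuous, so the same argument proves the base of the induction.

Let $\sigma_m$ be an $m$-plan of maximum score, with cut $j$. Let $E'_m$ consist of $E_j$ together with the assignment in $\sigma_m$. Write $o_i$ for the offer that player $i$ holds in $E'_m$.

We compare plans through three operations on tier $t$. They change the last two terms of $\Phi$ as follows.

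- Inserting player $i$ adds the $v_i$-value of the offer she receives.
- Deleting her subtracts the $v_i$-value of the offer she held.
- Handing the place of player $b$ on quality $q$ to a player $i$ outside the tier adds $c_b(q)-c_i(q)$.

*Proof of (L1) for $E'_m$.* A move within the earlier tiers is unprofitable by (L1) for $E_j$. A move of player $i$ within tier $t$ changes $\Phi$ and $v_i$ by the same amount, so it is unprofitable too.

Consider a move into tier $t$, so that $j\ge1$, and let $w$ be the entry offer concerned. Insert player $j$ at $w$ and lower the cut by one. Maximality of $\sigma_m$ gives $v_j(w)\le\theta_j$. By (B), $w$ tempts no player of $E_j$.

Consider a move of a player $i>j$ to an earlier tier. Put $b=j+1$, $q=q_b$ and $w=(q,\theta_b+c_b(q))$. Delete $i$, hand her the place of $b$ if $i\ne b$, and raise the cut by one. The score changes by
$$\theta_b-v_i(o_i)+c_b(q)-c_i(q)=v_i(w)-v_i(o_i).$$
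This is at most zero, so $o_i\succeq_i w$. Since $v_b(w)=\theta_b$, (A) shows that $i$ weakly prefers $w$ to every entry offer of $E_j$. The move is therefore unprofitable.

*Proof of (L2).* Put $\ell=\Phi(\sigma_m)-\Phi(\sigma_{m-1})$. Let $x$ be an entry offer of $E'_{m-1}$, and let $y$ be an offer beyond tier $t$ that tempts $E'_m$. We prove
$$u_m(x)\ \le\ g_{m,t}(\ell)\ <\ u_m(y). \tag{1}$$

For the first inequality, let $j'$ be the cut of $\sigma_{m-1}$ and put $b=j'+1$.

1. Suppose $x$ is in tier $t$. Inserting $m$ into $\sigma_{m-1}$ at $x$ gives an $m$-plan, so $\ell\ge v_m(x)$.
2. Suppose $x$ is in an earlier tier and $b=m$. The $m$-plan with cut $m$ shows that $\ell\ge\theta_m$. By definition, $u_m(x)\le g_{m,t}(\theta_m)$.
3. Suppose $x$ is in an earlier tier and $b<m$. Let $q$ be the quality of $b$ in $\sigma_{m-1}$, and put $w=(q,\theta_b+c_b(q))$. Handing the place of $b$ to $m$ and raising the cut gives an $m$-plan. Hence $\ell\ge\theta_b+c_b(q)-c_m(q)=v_m(w)$. By (A), $w\succeq_m x$.

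For the second inequality, suppose first that $j=m$. The $(m-1)$-plan with cut $m-1$ shows that $\ell\le\theta_m$. As $y$ tempts $E_m$, the old ladder gives $u_m(y)>g_{m,t}(\theta_m)\ge g_{m,t}(\ell)$.

Now suppose $j<m$. Let $q$ be the quality of $m$ in $\sigma_m$, and put $w=(q,\ell+c_m(q))$, so that $u_m(w)=g_{m,t}(\ell)$. By (T2), it suffices to find a player among $1,\dots,m$ who strictly prefers $y$ to $w$. Let $i$ be a player tempted by $y$.

1. If $i>j$, delete $i$ from $\sigma_m$ and, if $i\ne m$, hand her the place of $m$. This gives an $(m-1)$-plan, so
$$\ell-v_i(o_i)+c_m(q)-c_i(q)\le0.$$
Thus $v_i(w)\le v_i(o_i)$, and $y\succ_i o_i\succeq_i w$.
2. If $i\le j$, hand the place of $m$ to player $j$ and lower the cut. This gives an $(m-1)$-plan, so
$$\ell-\theta_j+c_m(q)-c_j(q)\le0.$$
Thus $v_j(w)\le\theta_j$. Since $y$ tempts $E_j$, (B) gives $y\succ_j w$.

This proves (1), so $E'_0,\dots,E'_n$ is a ladder. ∎

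The scores used for different tiers cannot, in general, be combined into a potential.

**Proposition 2.** *Some tiered game with three players and three qualities lacks the FIP. Hence it has no generalized ordinal potential [15].*

**Proof.** Take efforts $0,7,14$. Quality $q$ pays $2q$ to a lone player and $2q-1$ otherwise. Let $u_i(q,p)=\psi_i(p)-f_q$, with the following values.

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\psi_1$ | 0 | 3 | 8 | 9 | 10 | 11 |
| $\psi_2$ | 0 | 3 | 11 | 12 | 13 | 18 |
| $\psi_3$ | 0 | 3 | 11 | 18 | 19 | 24 |

Interpolate linearly, and extend with slope one outside $[1,6]$. Each $\psi_i$ is an increasing bijection, and $\psi_j-\psi_i$ is nondecreasing for $i<j$. A player can weakly prefer a higher quality only at a higher payment, and later players value that raise at least as much. So the game is tiered, with one quality per tier.

In the cycle
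$$(1,1,3)\to(1,1,2)\to(2,1,2)\to(2,3,2)\to(2,3,3)\to(1,3,3)\to(1,1,3),$$
the successive movers' utilities change as $10\to11$, $0\to1$, $3\to4$, $4\to5$, $2\to3$ and $-1\to0$. ∎

Without (T2), utilities of the same form may admit no equilibrium.

**Theorem 3.** *For utilities $\psi_i(p)-f_q$ with strictly increasing $\psi_i$, deciding whether a pure Nash equilibrium exists is NP-complete. This holds with all data given as tables and two payment values per quality.*

**Proof.** Membership in NP is clear. For hardness, give each quality $q$ a low offer $q^-=(q,2q-1)$ and a high offer $q^+=(q,2q)$. Any ranking of these offers that places each $q^+$ above $q^-$ can be realized. To do so, take $f_q=2Qq$, and let $\psi_i$ at the payment of an offer on $q$ be $f_q$ plus that offer's rank in $\{0,\dots,2Q-1\}$.

We reduce from Exact Cover by 3-Sets [6]. Each given triple $S$ is a quality, with the high offer at loads of at least three. Each element $e$ contributes two qualities: $a_e$ has the high offer at loads of at most two, and $b_e$ has it at loads of at least two. The element also contributes three players:

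- Player $e$ ranks the offers $S^+$ with $e\in S$ jointly first, followed by $a_e^+\succ a_e^-$.
- Player $e'$ has $b_e^+\succ a_e^+\succ a_e^-\succ b_e^-$.
- Player $e''$ has $a_e^+\succ b_e^+\succ b_e^-\succ a_e^-$.

Unlisted offers rank below listed ones. Every player can secure a listed offer on $a_e$, so she holds a listed offer in any equilibrium.

If $e$ is on $a_e$, then $e'$ strictly wants to join $e''$, while $e''$ strictly wants to avoid $e'$. This cannot happen in an equilibrium. Hence every $e$ is on a triple together with its other two elements, and the occupied triples form an exact cover.

Conversely, given an exact cover, put each $e$ on her triple and put $e',e''$ on $a_e$. No player can improve. ∎

## 3 Single-Crossing Preferences and Contiguity

The proof of Theorem 1 uses offers that the contest never makes. With one quality per tier, we can avoid them and work only with finite rankings.

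An *outcome* is a pair $(q,k)\in[Q]\times[n]$ of a quality and a load. Each player ranks the outcomes, with ties allowed. Call the rankings **single-crossing** if (SC) holds whenever $i<j$ and the quality of $y$ is at least that of $x$. For equal qualities, this says that all players rank the loads alike, as they do under player-invariant payments. That common ranking is arbitrary.

**Theorem 4.** *Single-crossing rankings admit a contiguous pure Nash equilibrium. One can be computed with $O(n^2Q^2)$ preference comparisons and operations on integers of $O(\log(nQ))$ bits.*

**Proof.** We build ladders of contiguous assignments, with outcomes in place of offers and one quality per tier. For quality $1$, let $E_m$ put all $m$ players on it. The only entry outcome of $E_{m-1}$ is $(1,m)$, so (L2) follows from (SC).

Suppose $E_0,\dots,E_n$ is a ladder for qualities $1,\dots,r-1$. Form a digraph on $2n$ nodes, each with an *index* and two sets $X,Y$ of outcomes.

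- The *old* node $A_m$, for $m\in[n]$, has index $m$. Its set $X$ consists of the entry outcomes of $E_{m-1}$. Its set $Y$ consists of the outcomes that tempt $E_m$.
- The *new* node $B_k$, for $k\in[n]$, has index $1$ and $X=Y=\{(r,k)\}$.

Every outcome in a set $X$ has quality at most $r$, and every outcome in a set $Y$ has quality at least $r$.

For nodes $\alpha,\beta$, possibly equal, let $d$ be the larger of their indices. Draw an arc $\alpha\to\beta$ if some $y\in Y(\alpha)$ and $x\in X(\beta)$ satisfy $x\succeq_d y$ when $\alpha$ is old, or $x\succ_d y$ when $\alpha$ is new.

**Lemma 5 (Common Scale).** *This digraph is acyclic.*

*Proof.* Old nodes have no loops by (L2). A cycle of new nodes, including a loop, would be a cycle of strict preferences of player $1$. So a shortest cycle has at least two nodes and contains an old node.

Let $A_c$ be its old node of largest index, with neighbours $\alpha\to A_c\to\beta$ on the cycle. Both neighbours have index at most $c$. The two arcs and (L2) give
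$$x\succeq_c y'\succ_c x'\succeq_c y$$
for some $x\in X(\beta)$, $y'\in Y(A_c)$, $x'\in X(A_c)$ and $y\in Y(\alpha)$. By the contrapositive of (SC), $x\succ_d y$ for every $d\le c$. Hence $\alpha\to\beta$ is an arc, which yields a shorter cycle. ∎

Number the nodes by $\rho\in[2n]$ so that $\rho$ increases along arcs. If $\rho(\beta)\le\rho(\alpha)$, there is no arc $\alpha\to\beta$. Together with (SC), this gives:

**(C)** If $\rho(\beta)\le\rho(\alpha)$ and $i$ is at least both indices, then $y\succeq_i x$ for all $y\in Y(\alpha)$ and $x\in X(\beta)$. The preference is strict if $\alpha$ is old.

For each $m$, choose $j,k\ge0$ with $j+k=m$ to maximize
$$R(j,k)=\sum_{a\le j}\rho(A_a)+\sum_{b\le k}\rho(B_b).$$
Let $E'_m$ be $E_j$ with players $j+1,\dots,m$ added on quality $r$. This assignment is contiguous.

*Proof of (L1).* If $k\ge1$, comparison with $(j+1,k-1)$ gives $\rho(A_{j+1})\le\rho(B_k)$. By (C), no player on $r$ gains by leaving. If $j\ge1$, comparison with $(j-1,k+1)$ gives $\rho(B_{k+1})\le\rho(A_j)$. By the strict case of (C), the outcome $(r,k+1)$ does not tempt $E_j$. The remaining moves are covered by (L1) for $E_j$.

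*Proof of (L2).* Let $(j',k')$ be the pair chosen for $m-1$, and put $\ell=R(j,k)-R(j',k')$. Maximality of $(j,k)$ gives
$$\rho(A_{j'+1})\le\ell,\qquad \rho(B_{k'+1})\le\ell.$$
Maximality of $(j',k')$ gives $\ell\le\rho(A_j)$ if $j\ge1$, and $\ell\le\rho(B_k)$ if $k\ge1$. All these nodes have index at most $m$.

Every entry outcome $x$ of $E'_{m-1}$ lies in $X(A_{j'+1})\cup X(B_{k'+1})$. Let $y$, of quality above $r$, tempt $E'_m$. If it tempts a player of $E_j$, then $y\in Y(A_j)$, and (C) gives $y\succ_m x$. If it tempts a player on $r$, then (SC) and (C) give $y\succ_m(r,k)\succeq_m x$.

*Running time.* For each $E_m$ and each later quality, store only the worst tempting outcome, if there is one. All players agree on which it is. For $E'_m$ with $k=0$, it is the outcome stored for $E_j$. For $k\ge1$, by (SC), it is the worse of that outcome and the worst one on the same quality that player $m$ strictly prefers to $(r,k)$. These updates take $O(n^2Q)$ comparisons per stage.

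To test an arc, compare the best member of $X(\beta)$ with the worst stored member of $Y(\alpha)$, both for player $d$. This takes $O(Q)$ comparisons. The numbering and the maximizations take $O(n^2)$ steps. There are $Q$ stages, so the total is $O(n^2Q^2)$. ∎

**Corollary 6.** *Let $u_i(q,p)=p-\Lambda(s_i,f_q)$. Suppose the differences $\Lambda(s,f')-\Lambda(s,f)$, for $f<f'$, are all nondecreasing in $s$ or all nonincreasing in $s$. Then, for arbitrary player-invariant and oblivious payments, a pure Nash equilibrium can be computed in $O(n^2Q^2)$ steps.*

**Proof.** Sort the players so that these differences are nonincreasing in the player's number. The rankings are then single-crossing, and Theorem 4 applies. ∎

## 4 Utilities that Guarantee an Equilibrium

Fix open intervals of skills, efforts and payments. A family of utility functions of effort and payment *guarantees an equilibrium* if every contest game built from it has a pure Nash equilibrium. Here $n$, $Q$, the players' utilities within the family, the efforts and the payment functions are all free.

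**Theorem 7.** *Let $U_s(f,p)=\Psi(s,p)-\Lambda(s,f)$, where $\Psi$ and $\Lambda$ are real-analytic, $\partial_p\Psi>0$ and $\partial_f\Lambda>0$. Put*
$$M_s(f,p)=\frac{\partial_f\Lambda(s,f)}{\partial_p\Psi(s,p)}.$$
*The family $\{U_s\}$ guarantees an equilibrium if and only if at least one of the following holds:*

- *(a) $\Psi(s,p)=a(s)\psi(p)+b(s)$ for some functions $a>0$, $b$ and $\psi$.*
- *(b) For any skills $s,s'$, either $M_s\ge M_{s'}$ everywhere or $M_s\le M_{s'}$ everywhere.*

*If neither holds, some game with two players and two qualities has no pure Nash equilibrium.*

For example, $\log(s+p)-sf$ with $s,p>0$ satisfies (b) but not (a).

**Proof.** *Sufficiency.* Under (a), divide player $i$'s utility by $a(s_i)$ and replace each payment $p$ by $\psi(p)$. This gives a game with one tier.

Under (b), order the players so that $M_{s_1}\ge\dots\ge M_{s_n}$. For two skills $s,s'$, define
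$$\lambda(f)=\frac{\partial_f\Lambda(s,f)}{\partial_f\Lambda(s',f)},\qquad \mu(p)=\frac{\partial_p\Psi(s,p)}{\partial_p\Psi(s',p)}.$$
Then $M_s-M_{s'}$ has the sign of $\lambda(f)-\mu(p)$. Take $s=s_i$ and $s'=s_j$ with $i<j$. The constant $\kappa=\sup\mu$ is positive and finite, and $\mu\le\kappa\le\lambda$.

Suppose player $i$ weakly prefers $(f',p')$ to $(f,p)$, where $f<f'$. Then $p<p'$, and
$$
\begin{aligned}
\kappa\,[\Psi(s_j,p')-\Psi(s_j,p)]&\ge\Psi(s_i,p')-\Psi(s_i,p)\\
&\ge\Lambda(s_i,f')-\Lambda(s_i,f)\\
&\ge\kappa\,[\Lambda(s_j,f')-\Lambda(s_j,f)].
\end{aligned}
$$
The middle inequality is strict if her preference is strict. So the rankings are single-crossing, and Theorem 4 applies.

*Necessity.* Consider two players and efforts $f_1<f_2$. Let $h_i(p)$ denote the payment, if there is one, that makes player $i$ indifferent between $(2,h_i(p))$ and $(1,p)$.

**Lemma 8 (No Reversal).** *Let the utilities be strictly increasing in the payment. If $h_1-h_2$ takes both signs, then some payments leave these two players without a pure Nash equilibrium.*

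*Proof.* After renaming the players if necessary, there are $p<p'$ and $z,z'$ with
$$h_2(p)<z<h_1(p)<h_1(p')<z'<h_2(p').$$
Set $P_1(1)=p'$, $P_1(2)=p$, $P_2(1)=z$ and $P_2(2)=z'$. Player $1$ has $(1,p)\succ(2,z)$ and $(2,z')\succ(1,p')$, so she always wants to join her opponent. Player $2$ has the opposite two preferences, so she always wants to be alone. ∎

Assume that every game with two players and two qualities has an equilibrium. For efforts $f$ and $f+\delta$, the implicit function theorem gives, at each fixed $p$,
$$h_i(p)=p+\delta M_{s_i}(f,p)+o(\delta).$$
By Lemma 8, the function $p\mapsto\lambda(f)-\mu(p)$ therefore cannot take both signs, for any $s,s',f$.

If $\mu$ is nonconstant, then $\lambda$ avoids the nonempty open interval $(\inf\mu,\sup\mu)$. Being continuous on an interval, $\lambda$ stays on one side of it. So $M_s$ and $M_{s'}$ are comparable in the sense of (b).

Suppose (a) fails. Then for some $p,p'$ the analytic function
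$$\eta(s)=\frac{\partial_p\Psi(s,p)}{\partial_p\Psi(s,p')}$$
is nonconstant. Otherwise $\partial_p\Psi$ would be a product of a function of $s$ and a function of $p$, which gives (a).

The pairs $(s,s')$ with $\eta(s)\ne\eta(s')$ are thus dense. Each has nonconstant $\mu$ and is therefore comparable. The comparable pairs form a closed set, so all pairs are comparable and (b) holds. ∎

Lemma 8 also yields a converse without separability or smoothness.

**Proposition 9.** *Let payments range over $\mathbb R$. Let $\mathcal U$ be a family of continuous utilities $u(f,p)$, each an increasing bijection of $\mathbb R$ in $p$. For $f<f'$, define $h_u(f,f',p)$ by $u(f',h_u)=u(f,p)$. Assume that $h_u(f,f',\cdot)$ and $h_{u'}(f,f',\cdot)$ are different functions whenever $u\ne u'$ and $f<f'$. Then $\mathcal U$ guarantees an equilibrium if and only if any two of the functions $h_u$ are ordered pointwise.*

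**Proof.** A player with utility $u$ weakly prefers $(f',p')$ to $(f,p)$ exactly when $p'\ge h_u(f,f',p)$, and strictly exactly when this inequality is strict. If the functions are ordered, list the players by nonincreasing $h_u$ and apply Theorem 4.

Conversely, fix $u\ne u'$. Consider the pairs $f<f'$ at which $h_u-h_{u'}$ is positive for some $p$, and those at which it is negative for some $p$. Both sets are open by continuity. They cover all pairs by assumption, and they are disjoint by Lemma 8. The set of pairs $f<f'$ is connected, so one of the two is empty. ∎

## 5 Open Problems and Further Directions

1. Characterize the utility families that guarantee an equilibrium without the hypotheses of Theorem 7 or Proposition 9. By Theorem 1, the answer includes hybrids of quasi-linear and single-crossing preferences.
2. Exchange the roles of qualities and players in Theorem 1. Does an equilibrium exist if the players form groups, with a common scale of money inside each group and single crossing between groups?
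3. Improvement paths can cycle under single crossing. Can an equilibrium nevertheless be reached by some improvement path from every quality vector?
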